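# Iterated Block Particle Filter with Small Perturbations: A Sharp Threshold and Dimension-free Likelihood Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ning and Ionides bounded the local error of the iterated block particle filter (IBPF) uniformly in time and dimension. Their condition forces every parameter to be redrawn with probability at least $15/16$ at each step, which excludes the small perturbations needed for parameter learning. We replace it by a weaker condition that does not involve the partition. Our bias term decays faster, and our Monte Carlo term depends only on the block of interest. Both the order of the threshold and the exponent in the Monte Carlo term are optimal. We then consider smooth, weakly coupled models on graphs of polynomial growth whose log-likelihood falls quadratically away from its maximum. For these, IBPF approximates the filter at every small perturbation scale $\sigma$. It also recovers the maximum likelihood estimate away from block boundaries with mean squared error $O(\sigma)$ per vertex, using numbers of particles and iterations that do not depend on the dimension.

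## 1. Introduction

Section 1.1 reviews the problem and earlier work, Section 1.2 lists the contributions, and Section 1.3 gives the plan of the paper.

### 1.1 Background and motivation

Particle filters for partially observed Markov process (POMP) models generally need exponentially many particles in the dimension (Bengtsson et al., 2008). Rebeschini and van Handel (2015) proved that resampling separately on spatial blocks can avoid this. Ning and Ionides (2023) combined block resampling with iterated filtering (Ionides et al., 2015) to obtain IBPF.

In the notation of Section 2, with $\epsilon=\epsilon_x\epsilon_\theta(\sigma)$, their Theorem 1 assumes

$$e^{-2r\beta}:=16\Delta_{\mathcal K}\Delta^2(1-\epsilon^{2\Delta})<1. \tag{1}$$

It concludes that, for $Q\subseteq K\in\mathcal K$ and $J$ particles,

$$|||\widehat\pi_n-\pi_n|||_Q\le\frac{|Q|}{1-e^{-\beta}}\Big[7e^{-\beta}(1-\epsilon^{2\Delta})e^{-\beta d(Q,\partial K)}+\frac{40\Delta_{\mathcal K}}{\sqrt J}\epsilon^{-4|\mathcal K|_\infty}\epsilon_y^{-2|\mathcal K|_\infty(\Delta_{\mathcal K}+1)}\Big]. \tag{2}$$

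Condition (1) implies $\epsilon_\theta(\sigma)^2>15/16$. Each parameter is therefore redrawn from a fixed law with at least that probability at every step. Likelihood maximization requires $\sigma\to0$, so (2) does not reach the regime for which the algorithm was designed.

The closest stronger result is in Rebeschini and van Handel (2014, Section 4). It allows any fixed local mixing constant, provided the spatial coupling lies below a threshold depending on that constant. Its Monte Carlo term has the form $e^{C|\mathcal K|_\infty}J^{-\gamma'}$, where $C$ and $\gamma'\in(0,1/2]$ may depend on $\Delta_{\mathcal K}$. It does not cover $\sigma\to0$ for a fixed coupled model either.

Other work on blocking treats changing partitions (Bertoli and Bishop, 2014), smoothing (Finke and Singh, 2017) and twisting (Ning, 2026). Convergence of iterated filtering to the maximum likelihood estimate (MLE) is known in fixed dimension (Ionides et al., 2015; Chen et al., 2024). Wheeler et al. (2025) prove it for marginalized Bayes maps in Gaussian panel models. We know of no dimension-free result of this kind for IBPF.

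### 1.2 Contributions

1. **A weaker condition and a smaller bound.** Theorem 1 has an explicit threshold that is free of the partition and allows slow local dynamics. It keeps the rate $J^{-1/2}$. The exponential factor in (2) becomes $(\epsilon\epsilon_y)^{-|K|}$, up to the square root of its logarithm.

2. **Optimality.** Theorem 2 shows that the threshold $1-\epsilon_x\asymp\epsilon_\theta(\sigma)^2$ has the right order and that the exponent $|K|$ cannot be lowered.

3. **Vanishing perturbations.** By Theorem 2, a further hypothesis is needed as $\sigma\to0$. Theorem 3 uses an identifiability condition that allows multimodal likelihoods. It gives a filter bound in the norm of (2) for all small $\sigma$, together with dimension-free convergence to the MLE.

### 1.3 Organization of the paper

Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their limits. Appendix A collects the published results that we use. Appendices B and C treat bias and variance. Appendices D, E and F prove Theorems 1, 2 and 3.

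## 2. Model and analysis setups

We use the framework of Ning and Ionides (2023), with shorter notation.

### 2.1 Extended POMP model on graph

Let $V$ be the vertex set of a finite graph with distance $d$. Fix an integer $r\ge1$, and set $N(v)=\{u:d(u,v)\le r\}$ and $\Delta=\max_v|N(v)|$.

The extended state $Z_t^v=(X_t^v,\Theta_t^v)$ lies in a Polish space with a product reference measure. The initial value $z_0$ is deterministic. Given $Z_{t-1}=z=(x,\theta)$, the coordinates of $Z_t$ are independent with densities

$$p_t^v(z,z'^v)=h_t^v(\theta'^v\mid\theta;\sigma)\,f_t^v(x'^v\mid x;\theta'^v),$$

which depend on $z$ only through $z^{N(v)}$. The perturbation $h$ is *vertexwise* if $h_t^v$ depends on $\theta$ only through $\theta^v$.

The observation at $(t,v)$ has conditional density $g_t^v(z^v)$, evaluated at the data. The data are fixed, and $\pi_n$ is the law of $Z_n$ given the data up to time $n$.

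### 2.2 Partition of the graph

Let $\mathcal K$ be a partition of $V$, and put $\partial K=\{v\in K:N(v)\not\subseteq K\}$. The distance to the empty set is infinite. In (1) and (2), $|\mathcal K|_\infty$ is the largest block size, and $\Delta_{\mathcal K}$ is the largest number of blocks within distance $r$ of one block. Neither appears in our bounds.

### 2.3 Metrics

Taking suprema over functions $\varphi$ of $z^Q$ with $|\varphi|\le1$, define

$$\|\rho-\rho'\|_Q=\sup_\varphi|\rho\varphi-\rho'\varphi|,\qquad |||\rho-\rho'|||_Q=\sup_\varphi\big(\mathbf E|\rho\varphi-\rho'\varphi|^2\big)^{1/2}.$$

The expectation is over the randomness of the algorithm.

## 3. Main results

We recall the algorithm, introduce the comparison filter used in the proofs, and then state the error bounds and their consequences for the MLE.

### 3.1 Algorithm

IBPF starts from $\widehat\pi_0=\delta_{z_0}$ and repeats three steps.

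1. Draw $Z^F_{t-1,1},\dots,Z^F_{t-1,J}$ independently from $\widehat\pi_{t-1}$.
2. Draw $Z^v_{t,j}$ from $p_t^v(Z^F_{t-1,j},\cdot)$, independently over $v$ and $j$.
3. Set $\widehat\pi_t=\bigotimes_{K}\widehat\pi_t^K$, where $\widehat\pi_t^K\propto\sum_j g_t^K(Z^K_{t,j})\delta_{Z^K_{t,j}}$ and $g_t^K=\prod_{v\in K}g_t^v$.

With $N$ observation times and $M$ iterations, the recursion runs over $M$ copies of the data, and $X$ is reset at the start of each copy. This is a time-inhomogeneous model of the above form. The output $\Theta_1^M,\dots,\Theta_J^M$ is sampled from $\widehat\pi_{MN}$.

### 3.2 Preliminary analysis

Fix a block $K$. An *input* is a sequence $\mu=(\mu_t)$ of laws for the state outside $K$, with $\mu_0=\delta_{z_0^{V\setminus K}}$. The *driven model* on $K$ has observation densities $g_t^K$ and transition densities

$$P_t^\mu(z,z')=\int\prod_{v\in K}p_t^v\big((z,\zeta),z'^v\big)\,\mu_{t-1}(d\zeta).$$

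Write $\pi_n^\mu$ for its filter. The *realized input* is $\widehat\mu_t=\bigotimes_{K'\ne K}\widehat\pi_t^{K'}$.

The earlier proofs compare IBPF with its infinite-particle limit, and so must follow sampling errors from block to block. We compare it with $\pi_n^{\widehat\mu}$. Our bias bounds hold for every input, so the other blocks need not be accurate.

### 3.3 Beating the curse of dimensionality

**Assumption 1** (Ning and Ionides, 2023). There are positive constants such that, for all $t$ and $v$,

$$\epsilon_x\le f_t^v\le\epsilon_x^{-1},\qquad \epsilon_y\le g_t^v\le\epsilon_y^{-1},\qquad \epsilon_\theta(\sigma)\le h_t^v\le\epsilon_\theta(\sigma)^{-1}.$$

Thus $\epsilon\le p_t^v\le\epsilon^{-1}$. Let $\eta\in[0,1)$ be any number for which there are measurable functions $q_t^v$ satisfying

$$(1-\eta)\,p_t^v(z,z'^v)\le q_t^v(z^v,z'^v)\le p_t^v(z,z'^v). \tag{3}$$

The number $\eta$ measures how strongly a vertex depends on the others. Replacing $q_t^v$ by $\max(q_t^v,\epsilon)$, we assume $q_t^v\ge\epsilon$.

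The choice $q_t^v=\epsilon$ always gives $\eta=1-\epsilon^2$. For vertexwise perturbations, $q_t^v=\epsilon_xh_t^v$ gives $\eta=1-\epsilon_x^2$. Define

$$\kappa=\frac{2\Delta(\Delta+1)\eta}{\epsilon^2},\qquad R=(\epsilon\epsilon_y)^{-2|K|},\qquad \mathcal M_K=\sqrt{\frac{R\log(2eR)}{J}}.$$

**Theorem 1.** *Suppose Assumption 1 holds and $\kappa<1$. For every partition, every $n\ge0$ and all $Q\subseteq K\in\mathcal K$,*

$$|||\widehat\pi_n-\pi_n|||_Q\le|Q|\left[4\kappa^{1+\lfloor d(Q,\partial K)/2r\rfloor}+\frac{34}{(1-\kappa)\epsilon^2}\,\mathcal M_K\right].$$

To compare with (2), take $\eta=1-\epsilon^2$. Under (1), Bernoulli's inequality gives

$$\kappa\le2(\Delta+1)(\epsilon^{-2\Delta}-1)\le\frac{4}{15\Delta\Delta_{\mathcal K}}e^{-2r\beta}.$$

So Theorem 1 applies whenever (2) does, and its bias decays at a faster exponential rate.

On a path with $r=1$ and vertexwise perturbations, Theorem 1 applies as soon as $1-\epsilon_x\le\epsilon_\theta(\sigma)^2/60$. The next result shows that only the constant $60$ can be improved.

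**Theorem 2.** *(a) There is a universal constant $C_0$ with the following property. Suppose $C_0\epsilon_\theta^2\le1-\epsilon_x\le1/2$ and $\epsilon_y=1/4$. For every $k\ge1$ there is a model on a path, with $r=1$ and vertexwise perturbations, that satisfies Assumption 1 and has*

$$\liminf_{J\to\infty}|||\widehat\pi_n-\pi_n|||_{\{v\}}\ge\tfrac12$$

*for some data, some $n$, and some $v\in K\in\mathcal K$ with $d(v,\partial K)=k-1$.*

*(b) For all sufficiently small $\epsilon=\epsilon_y$ and every $k\ge1$, there is a model satisfying Assumption 1, with $\eta=0$, $K=V$ and $|K|=k$, such that for some data*

$$\liminf_{J\to\infty}\sqrt J\,|||\widehat\pi_2-\pi_2|||_{\{v\}}\ge10^{-(k+1)/2}(\epsilon\epsilon_y)^{-k}.$$

By (b), the factor $(\epsilon\epsilon_y)^{-|K|}$ in Theorem 1 cannot be replaced by $(\epsilon\epsilon_y)^{-\alpha|K|}$ for any $\alpha<1$.

### 3.4 MLEs

Let $L(\theta)$ be the log-likelihood of the $N$ observations in the unperturbed model, whose initial state $x_0$ is known.

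**Assumption 2.** There are constants $B,\gamma>0$ and $\eta_x\ge0$ such that:

1. Every ball of radius $\rho$ has at most $B(1+\rho)^B$ vertices.
2. Each $\theta^v$ ranges over $[0,1]^{d_\theta}$. The function $\log f_t^v+\log g_t^v$ is $C^3$ in $\theta^v$, with derivatives of orders one to three bounded by $B$.
3. There are functions $q_t^v(x^v,x'^v;\theta^v)$ with $(1-\eta_x)f_t^v\le q_t^v\le f_t^v$, and $2\Delta(\Delta+1)\eta_x<\epsilon_x^2$.
4. The MLE satisfies $\widehat\theta^v\in[1/B,1-1/B]^{d_\theta}$ and, for all $\theta$,
$$L(\widehat\theta)-L(\theta)\ge\gamma\sum_v|\theta^v-\widehat\theta^v|^2.$$

None of these conditions involves $\sigma$ or the partition. Condition 3 follows from (1) with $\epsilon_\theta(\sigma)$ replaced by $1$. Condition 4 requires neither concavity nor diagonal dominance. An example is given at the end of Appendix E.

We use the following vertexwise perturbation. With probability $1-\chi$, the new value is $\theta^v+\sigma\xi$, reflected into the cube, where $\xi$ is standard normal. With probability $\chi$ it is redrawn uniformly. The choice $\chi=0$ is allowed. This kernel has $\epsilon_\theta(\sigma)>0$.

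**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $k\ge1$. There is a constant $C_*$, depending only on $k,N,r,d_\theta,B,\gamma,\Delta,\epsilon_x$ and $\eta_x$, with the following property. Let $Q\subseteq K\in\mathcal K$, and suppose*

$$0<\sigma\le\frac1{C_*},\qquad \chi\le\sigma^{C_*},\qquad M\ge\frac{C_*}{\sigma}\log\frac1\sigma,\qquad d(Q,\partial K)\ge C_*\log\frac1\sigma .$$

*Then, for every initial parameter value,*

$$|||\widehat\pi_{MN}-\pi_{MN}|||_Q\le|Q|\sigma^k+10\epsilon^{-2|K|}\mathcal M_K, \tag{4}$$

*and for every $v\in Q$ and every $j$,*

$$\mathbf E\big|\Theta_j^{M,v}-\widehat\theta^v\big|^2\le C_*\sigma+10d_\theta\,\epsilon^{-2|K|}\mathcal M_K. \tag{5}$$

For example, let $V$ be a box in $\mathbb Z^D$, and use cubic blocks whose side is a large multiple of $\log(1/\sigma)$. With $2^D$ shifted partitions, every vertex is deep enough in one of them. Take $\chi=\sigma^{C_*}$, so that $\epsilon_\theta(\sigma)$ is at least a power of $\sigma$. Then

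$$M=O\big(\sigma^{-1}\log(1/\sigma)\big),\qquad J=\exp O\big(\log^{D+1}(1/\sigma)\big)$$

give mean squared error $O(\sigma)$ at every vertex. The total cost is linear in $|V|$.

## 4. Discussion and extensions

Theorems 1 and 2 determine the order of the threshold in $\epsilon_\theta(\sigma)$ for worst-case data. We do not claim that its dependence on $\Delta$ is optimal.

Theorem 3 goes beyond that threshold, with several limits. It uses a fixed $\sigma$ and requires a burn-in, and its constants depend on $N$. Its bias is smaller than any chosen power of $\sigma$, but we do not prove that it vanishes at fixed $\sigma$ as the blocks grow. The number of particles is quasi-polynomial in $1/\sigma$. Cooling schedules, shared parameters and unbounded densities are not treated.

## Appendix A. Existing results

**(E1)** Consider a finite Ising model with couplings $J_e\ge0$ and some spins fixed at $+1$. The mean spin at a vertex is at least the probability that it is joined to a fixed spin in independent bond percolation with probabilities $\tanh J_e$ (Grimmett, 2006, Chapters 1 and 3).

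**(E2)** In oriented site percolation on $\mathbb N^2$, the probability that the origin starts an infinite open path tends to $1$ as the density tends to $1$ (Durrett, 1984).

**(E3)** For the bootstrap filter on a finite space with positive densities, $\sqrt J(\widehat\pi_n\varphi-\pi_n\varphi)$ is asymptotically centered normal (Chopin, 2004; Del Moral, 2004). Its limiting variance is

$$\sum_{t=1}^n\sum_z\frac{\mathbf P(Z_t=z\mid y_{1:n})^2}{\mathbf P(Z_t=z\mid y_{1:t-1})}\big(\mathbf E[\varphi(Z_n)\mid Z_t=z,y_{1:n}]-\pi_n\varphi\big)^2 .$$

**(E4)** Let $U$ be $C^2$ on a compact convex body. The normally reflected diffusion $d\theta=-\nabla U\,ds+\sqrt2\,dW$ has a unique strong solution (Tanaka, 1979). It preserves the law proportional to $e^{-U}$ (see Bubeck et al., 2018).

## Appendix B. Proofs for bounding bias

We use the random-cluster expansion of Edwards and Sokal (1988) and the exploration coupling of Newman (1994) and van den Berg and Maes (1994).

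Fix $n$. Attach two factors to each point $(t,v)\in\{1,\dots,n\}\times V$:

- a *temporal* factor $\phi_e=q_t^v/\epsilon$, with support $\{(t-1,v),(t,v)\}$ and weight $\varrho_e=1-\epsilon^2$;
- a *spatial* factor $\phi_e=p_t^v/q_t^v$, with support $\{(t,v)\}\cup(\{t-1\}\times N(v))$ and weight $\varrho_e=\eta$.

Points at time $0$ are dropped from supports, since $z_0$ is fixed. We have $1\le\phi_e\le(1-\varrho_e)^{-1}$. The posterior density of $Z_{1:n}$ is proportional to $\prod_e\phi_e\prod_{t,v}g_t^v$.

Declare each factor *open* independently with probability $\varrho_e$. Let $\mathcal C(A)$ consist of $A$ and all points joined to it by supports of open factors.

Let $I=\{s+1,\dots,n\}\times W$. Call a law for the coordinates in $I$ *admissible* if it is a mixture of laws with densities proportional to $\prod_e\widetilde\phi_e\prod_{(t,v)\in I}g_t^v$, where:

- $\widetilde\phi_e=\phi_e$ if the support of $e$ lies in $I$;
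- otherwise $\widetilde\phi_e$ is any function of the coordinates of $I$ in that support, with values in $[1,(1-\varrho_e)^{-1}]$.

Conditioning on the variables outside $I$ shows that the marginal of the true posterior is admissible. Conditioning also on the input draws $\zeta$ shows the same for any driven model on $K\supseteq W$. If $s\ge1$, that model may start at time $s$ from any law.

**Lemma 1.** *If $\rho,\rho'$ are admissible and $A\subseteq I$, then $\|\rho-\rho'\|_A\le2\,\mathbf P(\mathcal C(A)\not\subseteq I)$.*

*Proof.* By convexity we may take one mixture component of each law. Expand $\widetilde\phi_e=1+(\widetilde\phi_e-1)$, and call $e$ *active* when the second term is chosen. Given the states, factors are active independently with probabilities $1-1/\widetilde\phi_e\le\varrho_e$. Hence the probability that $e$ is active, given the activity of any other factors, is at most $\varrho_e$.

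Examine factors one at a time, each with a fresh uniform variable $U_e$. In each system, make $e$ active if $U_e$ is below its conditional probability given the activities already revealed. Make $e$ open if $U_e\le\varrho_e$. An active factor is therefore open.

First examine the factors that meet $I$ without lying in it. Then keep examining factors in $I$ that meet an examined open factor, until none is left. Let $\Gamma$ be the union of the supports of the examined open factors.

Every examined factor is either inactive in both systems or supported in $\Gamma$. Every unexamined factor meeting $I$ is supported in $I\setminus\Gamma$ and is common to both systems. So the two conditional laws on $I\setminus\Gamma$ agree, and we can couple them identically. Finally, $A\cap\Gamma\ne\emptyset$ implies $\mathcal C(A)\not\subseteq I$. ∎

**Lemma 2.** *Let $\kappa<1$. Then $\mathbf E|\mathcal C(A)|\le2|A|/((1-\kappa)\epsilon^2)$. The probability that $\mathcal C(\{(t,v)\})$ reaches a vertex at distance greater than $\rho$ from $v$ is at most $\kappa^{1+\lfloor\rho/2r\rfloor}$.*

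*Proof.* A shortest open chain between two points uses distinct points and distinct factors. A given such chain is open with probability equal to the product of its weights.

A run of temporal factors moves monotonically in time. The runs from a given point, including the empty run, have total weight at most $1+2\sum_{j\ge1}(1-\epsilon^2)^j\le2\epsilon^{-2}$. Each point lies in at most $\Delta+1$ spatial factors, and each of these has at most $\Delta$ other points.

Thus the chains from a given point that end at their $j$th spatial step have total weight at most $\kappa^j$. Appending a last run and summing over $j\ge0$ gives the first claim. A spatial step covers distance at most $2r$, which gives the second. ∎

## Appendix C. Proofs for bounding variance

Fix $K$, $n$ and a function $\varphi$ of $z^K$ with $|\varphi|\le1$. In a driven model, let $H_t(z)$ be the likelihood of the observations at times $t,\dots,n$ given $Z_t^K=z$. Let $F_t(z)$ be the conditional mean of $\varphi(Z_n^K)$ given $Z_t^K=z$ and those observations.

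Since $H_n=g_n^K$ and $H_t=g_t^KP_{t+1}^\mu H_{t+1}$, every input gives

$$\sup H_t\le R\inf H_t. \tag{6}$$

**Lemma 3.** *Suppose Assumption 1 holds and $0\le s<n$. Let $\overline\pi_{s,n}$ be the driven filter with the realized input, started from $\widehat\pi_s^K$ at time $s$. Suppose deterministic numbers $o_t$ satisfy $\operatorname{osc}F_t\le o_t$ for every input. Then*

$$\|\widehat\pi_n\varphi-\overline\pi_{s,n}\varphi\|_{L^2}\le\Big(2+4\sum_{t=s+1}^no_t\Big)\mathcal M_K .$$

*One may always take $o_t=2(1-\epsilon^{2|K|})^{n-t}$, and the bound is then at most $10\epsilon^{-2|K|}\mathcal M_K$.*

The telescoping below is standard (Del Moral, 2004), and smoothing a sampling error by one transition is taken from Rebeschini and van Handel (2015). The extra difficulty is that future inputs depend on present sampling errors. We handle this by a change of measure of the kind used in PAC-Bayesian bounds.

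*Proof.* We may assume $\mathcal M_K\le1$, since otherwise the bound is trivial.

**Step 1. Decomposition.** Use the realized input throughout, and write $P_t=P_t^{\widehat\mu}$. For a positive density $\alpha$, put $\Phi_t(\alpha)=\alpha(H_tF_t)/\alpha(H_t)$. Rescaling $\alpha$ does not change this value. Define

$$\alpha_t=\widehat\pi_{t-1}^KP_t,\qquad \alpha_t'=\frac1J\sum_j\prod_{v\in K}p_t^v(Z^F_{t-1,j},\cdot),\qquad \alpha_t''=(g_{t-1}^K\alpha_{t-1}')P_t .$$

Then $\Phi_t(\alpha_t'')=\Phi_{t-1}(\alpha_{t-1}')$ and $\Phi_{s+1}(\alpha_{s+1})=\overline\pi_{s,n}\varphi$. The error therefore equals

$$[\widehat\pi_n\varphi-\Phi_n(\alpha_n')]+\sum_{t=s+1}^n[\Phi_t(\alpha_t')-\Phi_t(\alpha_t)]+\sum_{t=s+2}^n[\Phi_t(\alpha_t)-\Phi_t(\alpha_t'')]. \tag{7}$$

**Step 2. The first term.** Let $\widehat\alpha$ be the empirical measure of the $Z_{n,j}^K$, and set $\bar g=g_n^K/\alpha_n'(g_n^K)\le R$. The term equals

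$$(\widehat\alpha-\alpha_n')(\bar g\varphi)-(\widehat\pi_n\varphi)\,(\widehat\alpha-\alpha_n')(\bar g).$$

The particles are independent given their ancestors, and $\alpha_n'(\bar g^2)\le R$. So the $L^2$ norm is at most $2\sqrt{R/J}\le2\mathcal M_K$.

**Step 3. Conditional independence.** Each remaining term has the form $\Phi_t(\widetilde\alpha)-\Phi_t(\alpha)$, with a $\sigma$-field $\mathcal G$ such that, after rescaling, $\alpha$ is a $\mathcal G$-measurable probability density and

$$\frac{\widetilde\alpha(z)}{\alpha(z)}=\frac1J\sum_jW_j(z).$$

Here, for each $z$, the $W_j(z)\in[0,R]$ are independent given $\mathcal G$, and their conditional means have average $1$.

For the first sum in (7), let $\mathcal G$ be the history through $\widehat\pi_{t-1}$.

For the second, let $\mathcal G$ contain the history through the ancestors $Z^F_{t-2,j}$, together with all time-$(t-1)$ particles outside $K$. Then $P_t$ is $\mathcal G$-measurable. By the product form of the transition, the $Z_{t-1,j}^K$ are still independent with their original densities. Moreover, $\alpha_t(z)$ is proportional to $J^{-1}\sum_jg_{t-1}^K(Z_{t-1,j}^K)P_t(Z_{t-1,j}^K,z)$, whose conditional mean is $\alpha_t''(z)$.

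**Step 4. Change of measure.** Put $\alpha^H=H_t\alpha/\alpha(H_t)$ and $D=\alpha^H(|\widetilde\alpha/\alpha-1|)$. The identity

$$\Phi_t(\widetilde\alpha)-\Phi_t(\alpha)=\alpha^H\big[(\widetilde\alpha/\alpha-1)(F_t-\Phi_t(\widetilde\alpha))\big]$$

bounds the absolute value of the term by $o_tD$.

By (6), $\alpha^H\le R\alpha$ for every realization. Let $0<\lambda\le J/R$. Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\mathbf Ee^{\lambda D}\le R\,\mathbf E\,\alpha\big(e^{\lambda|\widetilde\alpha/\alpha-1|}\big)\le2R\,e^{\lambda^2R/J}.$$

Take $\Lambda=\log(2eR)$ and $\lambda=\sqrt{J\Lambda/R}$, which is allowed because $\mathcal M_K\le1$. Then $\mathbf Ee^{\lambda D+1}\le e^{2\Lambda}$. Since $\log^2$ is concave on $[e,\infty)$, we get $\|D\|_{L^2}\le2\Lambda/\lambda=2\mathcal M_K$. Summing (7) proves the bound.

Finally, the posterior transition density is proportional to $P_{t+1}(z,z')H_{t+1}(z')$. It is therefore at least $\epsilon^{2|K|}H_{t+1}(z')/\int H_{t+1}$. Doeblin's contraction gives the stated choice of $o_t$. ∎

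## Appendix D. Proof of Theorem 1

Let $n\ge1$ and $\mathcal C=\mathcal C(\{n\}\times Q)$. Let $b$ be the probability that $\mathcal C$ reaches a vertex outside $K$. Let $u_t$ be the probability that it reaches time $t$, so that $u_0=0$ and $u_n=1$.

Since $d(Q,V\setminus K)>d(Q,\partial K)$ whenever the latter is finite, Lemma 2 gives

$$b\le|Q|\kappa^{1+\lfloor d(Q,\partial K)/2r\rfloor},\qquad \sum_tu_t\le\mathbf E|\mathcal C|\le\frac{2|Q|}{(1-\kappa)\epsilon^2}.$$

Let $s$ be the largest $t<n$ with $u_t\le b$. Lemma 1 on $\{s+1,\dots,n\}\times K$ yields, for every realization,

$$\|\overline\pi_{s,n}-\pi_n\|_Q\le2(b+u_s)\le4b .$$

Let $\varphi$ be a function of $z^Q$ with $|\varphi|\le1$. For $s<t<n$, Lemma 1 also gives $\operatorname{osc}F_t\le2(b+u_t)\le4u_t$ for every input. The bound $4u_t$ is trivial at $t=n$. Lemma 3 now gives

$$|||\widehat\pi_n-\overline\pi_{s,n}|||_Q\le\Big(2+\frac{32|Q|}{(1-\kappa)\epsilon^2}\Big)\mathcal M_K .$$

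The triangle inequality completes the proof. ∎

## Appendix E. Proof of Theorem 2

**Part (a).** Let $V=\{1,\dots,k+1\}$, with blocks $K=\{1,\dots,k\}$ and $\{k+1\}$. Put $a=1-\epsilon_x$.

Parameters take the values $\pm1$, each with reference mass $(\epsilon_\theta+\epsilon_\theta^{-1})^{-1}$. Set $h(\theta'\mid\theta)=\epsilon_\theta^{-\theta\theta'}$ and $\theta_0\equiv1$. States $X^v=(U^v,W^v)$ and observations lie in $\{\pm1\}^2$, with the uniform reference law. Set

$$f_t^v=1+aU_{t-1}^{v-1}W_t^v\quad(t,v\ge2),\qquad g_t^v=\big(1+\tfrac12y_1U_t^v\theta_t^v\big)\big(1+\tfrac12y_2W_t^v\theta_t^v\big),$$

and $f_t^v=1$ otherwise. In $g_t^{k+1}$, replace $\theta_t^{k+1}$ by $1$. Assumption 1 holds. Let all observations equal $(1,1)$.

Summing out $X$ gives the posterior of the parameters on $K$:

$$\propto\prod_{t\ge1,\ v\le k}\epsilon_\theta^{-\theta_{t-1}^v\theta_t^v}\prod_{t\ge2,\ v\le k}\Big(1+\frac a4\theta_{t-1}^v\theta_t^{v+1}\Big),\qquad \theta^{k+1}_t:=1 .$$

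This is an Ising model with $+1$ spins at time $0$ and in column $k+1$. In (E1), time edges are open with probability at least $1-2\epsilon_\theta^2$, and diagonal edges with probability $a/4$.

Let $\ell=1+\lceil\sqrt{C_0}/a\rceil$, and let $n$ be a multiple of $\ell$. Cut each column $v\le k$ into segments of $\ell$ time edges. Call a segment *good* if all its time edges are open and some diagonal edge to the next column, within its time span, is open. These events are independent. Each fails with probability at most

$$2\ell\epsilon_\theta^2+(1-a/4)^{\ell-1}\le6/\sqrt{C_0}+e^{-\sqrt{C_0}/4}.$$

Consider a path of good segments that starts at the segment containing $(n,1)$ and moves backward in time or to the right. Once it leaves the rectangle, it joins $(n,1)$ to a fixed spin. For large $C_0$, (E1) and (E2) therefore give $\pi_n(\theta^1)\ge3/4$.

The dynamics on $K$ do not depend on vertex $k+1$. So the driven filter does not depend on the input, and it corresponds to the same Ising model without column $k+1$. Reversing $\theta_0$ reverses its mean of $\theta_n^1$. By the Doeblin bound in Lemma 3, that mean has absolute value at most $(1-\epsilon^{2k})^{n-1}$, which is below $1/4$ for large $n$. Lemma 3 also shows that IBPF converges to the driven filter as $J\to\infty$. This proves (a) with $v=1$.

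**Part (b).** Take a one-point parameter space and $k$ independent copies of the following chain. The states $0,1,2$ have reference masses $c,c,c\epsilon^2$, where $c=(\epsilon^{-1}+\epsilon+\epsilon^3)^{-1}$. The transitions $0\to0$, $1\to0$ and $2\to1$ have density $\epsilon^{-1}$, and all others have density $\epsilon$.

Observations lie in $\{0,1,2\}$, each with reference mass $(\epsilon^{-1}+2\epsilon)^{-1}$. Their density is $\epsilon^{-1}$ if $y=x$ and $\epsilon$ otherwise. Let $x_0=0$, $y_1=2$ and $y_2=1$ at every vertex.

As $\epsilon\to0$, the one-vertex posterior of $(X_1,X_2)$ tends to the uniform law on $\{(0,0),(0,1),(2,1)\}$, while $\mathbf P(X_1=2)\sim\epsilon^4$. Apply (E3) to $\varphi=\mathbf 1\{x^v=1\}$, keeping only the term with $t=1$ and $z=(2,\dots,2)$. That term is

$$\big(\tfrac19+o(1)\big)\big[(\tfrac19+o(1))\epsilon^{-4}\big]^k\ge10^{-k-1}\epsilon^{-4k},$$

where the $o(1)$ terms do not depend on $k$. Second moments are lower semicontinuous under weak convergence, which proves (b). ∎

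**An example for Assumption 2.** In the densities $f$ and $g$ of part (a), take $a\le1/60$ and replace the spin at every vertex by $s^v=\theta^v-\frac12$, with $\theta^v\in[0,1]$. Multiply $g_t^v$ by $1+y_3w(\theta^v)$, where $y_3=1$ is a further $\pm1$ observation. Let $w$ be any smooth function with $s^2\le-\log(1+w)\le2s^2$. Then

$$L(\theta)=N\sum_v\log(1+w(\theta^v))+(N-1)\sum_v\log\big(1+\tfrac a4s^vs^{v+1}\big).$$

Assumption 2 holds with $\gamma=N/2$ for every $|V|$, however many local maxima $w$ has.

## Appendix F. Proof of Theorem 3

Constants $c,C>0$ may change from line to line. They depend only on the model constants listed in Theorem 3. We take $\sigma$ small and $\chi\le\sigma^3$, and we put $n=MN$ and $T=\lceil1/\sigma\rceil$.

Fix any input $\mu$. The case $K=V$ is included and gives the true filter. We first prove the two bounds for $\pi_n^\mu$, and then apply Lemma 3.

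### F.1 Locality of the likelihood

For a parameter path $\theta=\theta_{1:N}$, let $\breve L(\theta)$ be the log-likelihood of one iteration of the full model. It equals $L$ on constant paths. Let $\breve L_m^\mu$ be the corresponding function for iteration $m$ of the driven model. Write $\nabla_{t,u}$ for the gradient in $\theta_t^u$.

**Lemma 4.**

1. *A derivative of $\breve L$ of order $1\le j\le3$, taken at vertices $u_1,\dots,u_j$, is bounded by $Ce^{-c\operatorname{diam}\{u_1,\dots,u_j\}}$.*
2. *Suppose the paths $\theta$ and $\theta'$ agree on $W\subseteq K$. For $u\in W$,*
$$|\nabla_{t,u}\breve L_m^\mu(\theta)-\nabla_{t,u}\breve L(\theta')|\le Ce^{-cd(u,V\setminus W)}.$$
*The two posterior laws of the final state differ on $Q$ by at most $C|Q|e^{-cd(Q,V\setminus W)}$.*
3. *If $\varphi$ is a function of $X_N^Q$ with $|\varphi|\le1$, then $\nabla_{t,u}$ of its posterior mean in the full model is bounded by $Ce^{-cd(u,Q)}$.*

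*Proof.* For a fixed parameter path, Lemmas 1 and 2 apply to $X$ alone, with $(\epsilon_x,\eta_x)$ in place of $(\epsilon,\eta)$. Changing the input or the parameters outside $W$ preserves admissibility on $\{1,\dots,N\}\times W$. The gradient of the log-likelihood is the posterior mean of $\nabla\log(f_t^ug_t^u)$, a bounded function of the states in $N(u)$. This proves part 2.

Next, condition on the states outside a ball around $u$. The same lemmas show that a bounded function of the states in $N(u)$ has covariance at most $Ce^{-c\rho}$ with any bounded function of the states at distance at least $\rho$ from $u$. This proves part 3.

Derivatives of $\breve L$ are sums of joint cumulants of bounded local functions. Among two or three vertices, one is at least half the diameter away from the others. A cumulant of order two or three is the covariance of that argument with the product of the other centered arguments. This proves part 1. ∎

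### F.2 Concentration of the parameter path

Let $\mathbb P$ be the prior law of the independent perturbation moves on $K$ up to time $n$. A move records the redraw decision, the Gaussian vector and the uniform vector. Since $X$ is reset in each iteration, the posterior of the moves is

$$d\mathbb Q\propto\exp\Big(\sum_m\breve L_m^\mu\Big)d\mathbb P .$$

With $t$ ranging over iteration $m$, define

$$a_{m,u}=\max_t|\theta_t^u-\widehat\theta^u|,\qquad \ell_{m,u}=\sum_t|\theta_t^u-\theta_{t-1}^u| .$$

Also put $a_{0,u}=|\theta_0^u-\widehat\theta^u|$ and $d_u=d(u,V\setminus K)$.

Without redraws, the chain at one vertex has the law of a free Gaussian walk folded into the cube. The folding map is $1$-Lipschitz and fixes the cube.

**Lemma 5.** *For each $C_1$ there is a constant $C$ such that the prior chain at $u$, started from any $\theta$ and run for $j$ iterations, satisfies*

$$\mathbb E\,e^{C_1\sum_m\ell_{m,u}}\le e^{Cj\sigma},\qquad \mathbb E\,e^{-C_1\sum_m(a_{m,u}^2+\ell_{m,u})}\ge e^{-C(|\theta-\widehat\theta^u|^2/\sigma+j\sigma)}.$$

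*Proof.* Step lengths are bounded and have conditional mean at most $C\sigma$. This gives the first bound.

For the second, forbid redraws, at the cost of a factor $(1-\chi)^{jN}$, and pass to the free walk $w_t$. Compare its law with that of

$$w_t-\widehat\theta^u=(1-\sigma)(w_{t-1}-\widehat\theta^u)+\sigma\xi_t .$$

Under the new law, $\mathbb E|w_t-\widehat\theta^u|^2\le(1-\sigma)^t|\theta-\widehat\theta^u|^2+d_\theta\sigma$ and $\mathbb E|w_t-w_{t-1}|\le C\sigma$. Its relative entropy with respect to the free walk is $\frac12\sum_t\mathbb E|w_{t-1}-\widehat\theta^u|^2$. Jensen's inequality under the new law gives the claim. ∎

The next estimate is in the spirit of the superstability bounds of Ruelle (1970).

**Proposition 6.** *Let $v\in K$ and $S\ge1$ satisfy $d_v\ge C\log(1/\sigma)$ and $M-S\ge C\sigma^{-1}\log(1/\sigma)$. Let $F\ge0$ depend only on $\theta^v_{(M-S)N}$ and the later moves at $v$. Let $\|F\|_*$ be its largest prior $L^2$ norm over that starting value. Then*

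$$\mathbb E_{\mathbb Q}\Big[F\exp\Big(\frac\gamma2\sum_{m>M-S}a_{m,v}^2\Big)\Big]\le e^{C(1+\sigma S)}\|F\|_* .$$

*Proof.* **Step 1. One iteration.** Let $v\in A\subseteq K$, and set

$$D_m=\breve L_m^\mu(\theta)-\breve L_m^\mu(\widehat\theta^A,\theta^{K\setminus A}),\qquad Y_m=\sum_{u\in A,\ w\in K\setminus A}e^{-cd(u,w)}(a_{m,u}^2+a_{m,w}^2).$$

We make three changes to $D_m$, whose costs are bounded by Lemma 4.

- Replace $\breve L_m^\mu$ by $\breve L(\cdot,\widehat\theta^{V\setminus K})$. This costs at most $C\sum_{u\in A}e^{-cd_u}$.
- Replace $\theta^{K\setminus A}$ by $\widehat\theta^{K\setminus A}$. By the bound on mixed derivatives, this costs at most $CY_m$.
- Freeze each path $\theta^u$, $u\in A$, at a value attaining $a_{m,u}$. This costs at most $C\sum_{u\in A}\ell_{m,u}$.

What remains is $L(\theta')-L(\widehat\theta)$, where $|\theta'^u-\widehat\theta^u|=a_{m,u}\mathbf 1_{u\in A}$. Assumption 2 bounds this above. For the lower bound, $\nabla L(\widehat\theta)=0$, and Lemma 4 gives $\|\nabla^2L\|\le C$. Hence

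$$-C\sum_{u\in A}a_{m,u}^2-\mathcal R_m\le D_m\le-\gamma\sum_{u\in A}a_{m,u}^2+\mathcal R_m, \tag{8}$$

where $\mathcal R_m=CY_m+C\sum_{u\in A}(\ell_{m,u}+e^{-cd_u})$.

**Step 2. One region.** Let $0\le s\le M-S$. Condition on all moves except those on $A$ after iteration $s$. The conditional density of $\mathbb Q$ relative to $\mathbb P$ is $e^{\sum_{m>s}D_m}$ divided by its conditional prior mean.

The terms $a_{m,w}$ with $w\notin A$ are fixed by the conditioning. By (8), Lemma 5 and independence across vertices, the conditional prior mean is at least

$$\exp\Big(-C\sum_{m>s}\Big[Y_m+\sum_{u\in A}(\sigma+e^{-cd_u})\Big]-\frac C\sigma\sum_{u\in A}a_{s,u}^2\Big).$$

In the numerator, use the upper bound in (8). Integrate the terms $\ell_{m,u}$ by Cauchy–Schwarz and the first bound of Lemma 5. This yields

$$\mathbb E_{\mathbb Q}[Fe^{U_{A,s}}]\le\|F\|_*, \tag{9}$$

where

$$U_{A,s}=\sum_{m>s}\Big[\gamma\sum_{u\in A}a_{m,u}^2-CY_m-C\sum_{u\in A}(\sigma+e^{-cd_u})\Big]-\frac C\sigma\sum_{u\in A}a_{s,u}^2 .$$

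**Step 3. Averaging over regions.** Fix a small $b>0$. Take independent nonnegative integer variables with $P(G\ge j)=e^{-bj}$ and $P(G'\ge j)=e^{-b\sigma j}$. Set

$$A=\{u\in K:d(u,v)\le G\},\qquad s=\max(M-S-G',0).$$

By Jensen's inequality, (9) also holds for the average $\overline U$ of $U_{A,s}$.

Put $\omega_u=e^{-bd(u,v)}$, $\tau_m=P(s<m)$ and $\mathcal E=\sum_{m=1}^M\sum_u\tau_m\omega_ua_{m,u}^2$. By polynomial growth, the average of $Y_m$ is

$$\sum_ua_{m,u}^2\sum_we^{-cd(u,w)}|\omega_u-\omega_w|\le Cb\sum_u\omega_ua_{m,u}^2 .$$

Also $P(s=m)\le2b\sigma\tau_m$ for $m\ge1$. So the negative quadratic terms with $m\ge1$ total at most $Cb\,\mathcal E$, where $C$ does not depend on $b$. Choose $b$ with $Cb\le\gamma/2$.

For the remaining terms, use $\sum_m\tau_m\le S+(b\sigma)^{-1}$, $\sum_u\omega_u\le C$ and $\sum_u\omega_ue^{-cd_u}\le Ce^{-bd_v/2}$. We obtain

$$\overline U\ge\frac\gamma2\mathcal E-C(S+\sigma^{-1})(\sigma+e^{-bd_v/2})-\frac C\sigma e^{-b\sigma(M-S)}\ge\frac\gamma2\mathcal E-C(1+\sigma S).$$

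Since $\omega_v=1$ and $\tau_m=1$ for $m>M-S$, the proposition follows. ∎

### F.3 Proof of (5)

Let $F_0=T^{-1}\sum_{m>M-T}|\theta_n^v-\theta_{mN}^v|^2$. Gaussian fourth moments give $\|F_0\|_*^2\le C(\sigma^2+T\chi)\le C\sigma^2$.

Apply Proposition 6 with $S=T$ and $F=1+F_0/\sigma$. It gives $\mathbb E_{\mathbb Q}F_0\le C\sigma$ and $\mathbb E_{\mathbb Q}\sum_{m>M-T}a_{m,v}^2\le C$. Therefore

$$\pi_n^\mu\big(|\theta^v-\widehat\theta^v|^2\big)\le2\,\mathbb E_{\mathbb Q}F_0+\frac2T\,\mathbb E_{\mathbb Q}\sum_{m>M-T}a_{m,v}^2\le C\sigma .$$

This holds for every input, including the realized one. Lemma 3 with $s=0$ and $\varphi=|\theta^v-\widehat\theta^v|^2/d_\theta$ proves (5). ∎

### F.4 Proof of (4)

Let $\delta<1/(2B)$ be a small constant, fixed in Step 2. Let $\rho=\lceil C_2\log(1/\sigma)\rceil$, with $C_2$ fixed in Step 5. Define

$$A=\{u:d(u,Q)\le\rho\},\qquad S=\rho T,\qquad n_0=(M-S)N,\qquad I=\{n_0+1,\dots,n\}\times A .$$

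If $C_*$ is large compared with $C_2$, then $A\subseteq K$ and Proposition 6 applies at every vertex of $A$.

**Step 1. Restriction to a neighborhood of the MLE.** Let $\mathcal G$ be the event that, at every $(t,u)\in I$, there is no redraw, there is no reflection, and $|\theta_t^u-\widehat\theta^u|\le\delta$.

Let $B_u$ be the event that at least one of the following happens at $u$ between times $n_0$ and $n$:

- a redraw;
- a Gaussian increment longer than $\delta$;
- a displacement greater than $\delta/2$ within $NT$ steps.

Gaussian tails and a union bound give $\|\mathbf 1_{B_u}\|_*\le CS(\sqrt\chi+e^{-c/\sigma})$.

Suppose $B_u$ fails. If the path is ever farther than $\delta$ from $\widehat\theta^u$ in this time interval, then $a_{m,u}\ge\delta/2$ in at least $T$ of the last $S$ iterations. Otherwise there is no reflection, because $2\delta<1/B$. Apply Proposition 6 with $F=\mathbf 1_{B_u}$ and with $F=1$, and sum over $u\in A$. This gives

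$$\mathbb Q(\mathcal G^c)\le|Q|\,e^{C\rho}\sigma^{-1}(\sqrt\chi+e^{-c/\sigma}). \tag{10}$$

Let $\mathcal B$ be the product over $I$ of the closed balls of radius $\delta$ around $\widehat\theta^u$. Given $\mathcal G$ and the moves outside $I$, the law of $\theta^I$ is $\nu\propto e^{-U}$ on $\mathcal B$, where

$$U=\sum_{(t,u)\in I}\frac{|\theta_t^u-\theta_{t-1}^u|^2}{2\sigma^2}-\sum_{m>M-S}\breve L_m^\mu .$$

Define $U^0$ by the same formula, with $\theta_{n_0}^A$ replaced by $\widehat\theta^A$ and $\breve L_m^\mu$ replaced by $\breve L(\cdot,\widehat\theta^{V\setminus A})$. The law $\nu^0\propto e^{-U^0}$ on $\mathcal B$ depends on neither $K$, nor $\mu$, nor the conditioning. By Lemma 4,

$$|\nabla_{t,u}(U-U^0)|\le Ce^{-cd(u,V\setminus A)}+C\sigma^{-2}\mathbf 1_{t=n_0+1}. \tag{11}$$

**Step 2. Convexity.** Consider a direction $E=(E_1,\dots,E_N)$ supported on $A$ in one iteration, and put $\mathcal V=\sum_{t=2}^N|E_t-E_{t-1}|^2$.

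Assumption 2 gives $-\nabla^2L(\widehat\theta)\ge2\gamma$, and Lemma 4 gives $\|\nabla^2\breve L\|\le C$. Comparing $E$ with the constant direction $E_N$, we get

$$-\nabla^2\breve L(\widehat\theta)[E,E]\ge\gamma|E_N|^2-C\mathcal V .$$

By the bound on third derivatives, this Hessian changes by at most $C\delta$ in operator norm on $\mathcal B$. The Gaussian part of $U^0$ contributes at least $\sigma^{-2}\mathcal V$, and $\|E\|^2\le C(|E_N|^2+\mathcal V)$. Summing over iterations shows that $\mathsf H=\nabla^2U^0\ge c$ on $\mathcal B$, once $\delta$ and $\sigma$ are small.

We now insert weights, following Combes and Thomas (1973). For $v\in Q$, let $\omega^v$ be the diagonal matrix with entries $e^{-bd(u,v)-b\sigma(n-t)}$. The symmetric part of $\omega^v\mathsf H(\omega^v)^{-1}$ has entries $\mathsf H_{ij}\cosh\log(\omega^v_i/\omega^v_j)$.

Its difference from $\mathsf H$ has absolute row sums at most $Cb^2$. Indeed, the Gaussian entries contribute $C\sigma^{-2}(b\sigma)^2$. The likelihood entries stay within one iteration and decay exponentially in space. Fix $b$ small. Integrating along the segment between $\theta,\theta'\in\mathcal B$ gives

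$$\big\langle\omega^v(\theta-\theta'),\ \omega^v(\nabla U^0(\theta)-\nabla U^0(\theta'))\big\rangle\ge c\,\|\omega^v(\theta-\theta')\|^2 . \tag{12}$$

**Step 3. A coupling.** Run the stationary diffusions (E4) for $U$ and $U^0$ with the same Brownian motion. Since $\mathcal B$ is a product of convex sets, reflection cannot increase $|\theta_i-\theta_i'|^2$ for any $i\in I$.

Integrate the equation for this bounded quantity, and take a weak limit of the time-averaged joint laws. The limit is a coupling of $\nu$ and $\nu^0$ satisfying

$$\mathbb E\langle\theta_i-\theta_i',\ \nabla_iU(\theta)-\nabla_iU^0(\theta')\rangle\le0\qquad(i\in I).$$

Multiply by $(\omega_i^v)^2$ and sum over $i$. By (12), Cauchy–Schwarz and (11), every $v\in Q$ satisfies

$$\big(\mathbb E\|\omega^v(\theta-\theta')\|^2\big)^{1/2}\le C\sup_{\mathcal B}\|\omega^v\nabla(U-U^0)\|\le C\sigma^{-2}e^{-c\rho}. \tag{13}$$

**Step 4. Bounded test functions.** Let $\varphi$ be a function of $z^Q$ with $|\varphi|\le1$. Let $\Psi(\theta^I)$ be the posterior mean of $\varphi(X_n,\theta_n)$ in the full model whose last parameter path is $(\theta^A,\widehat\theta^{V\setminus A})$. Lemma 4 gives

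$$|\pi_n^\mu\varphi-\mathbb E_{\mathbb Q}\Psi|\le C|Q|e^{-c\rho}.$$

In the coupling of Step 3, resample $\theta_n^Q$ and $\theta_n'^Q$ from their conditional laws given the other coordinates, using a maximal coupling. This preserves both marginals. By (11) and Lemma 4, the log-ratio of the two conditional densities has gradient in $\theta_n^v$ bounded by

$$Ce^{-c\rho}+C\sigma^{-2}\|\omega^v(\theta-\theta')\| .$$

The probability that the resampled values differ is at most the oscillation of this log-ratio. That oscillation is at most $C$ times the sum of these bounds over $v\in Q$.

When the resampled values agree, part 3 of Lemma 4 and Cauchy–Schwarz show that the two values of $\Psi$ differ by at most $C\sum_{v\in Q}\|\omega^v(\theta-\theta')\|$. With (13), this gives $|\nu\Psi-\nu^0\Psi|\le C|Q|\sigma^{-4}e^{-c\rho}$. Hence

$$|\pi_n^\mu\varphi-\nu^0\Psi|\le C|Q|\sigma^{-4}e^{-c\rho}+2\,\mathbb Q(\mathcal G^c). \tag{14}$$

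**Step 5. Conclusion.** Choose $C_2$ so that the first term in (14) is at most $|Q|\sigma^k/4$. Then use (10) to choose $C_*$ so that the second term satisfies the same bound.

Inequality (14) also holds for $K=V$, with the same value $\nu^0\Psi$. Thus $\|\pi_n^\mu-\pi_n\|_Q\le|Q|\sigma^k$ for every input. Taking the realized input and applying Lemma 3 with $s=0$ proves (4). ∎
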